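\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\MSE}{\mathit{MSE}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Range of the Concordance Correlation Coefficient\\
at a Given Mean Square Error, from a Single Triangle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pandit and Schuller determined the largest and the smallest concordance
correlation coefficient ($\rho_c$) that a prediction with a given mean square
error ($\MSE$) can have, along with the errors that attain them. Their proof
solves two Lagrange multiplier problems. We prove the theorem in a few lines,
without calculus. At a fixed $\MSE$, $\rho_c$ increases with the distance of
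the prediction from the mean of the gold standard, so its extremes lie at the
farthest and the nearest point of a sphere. One application of the triangle
inequality thus gives both bounds, both optimal error sequences, and their
uniqueness. As a consequence, we find exactly when a lower $\MSE$ guarantees a
higher $\rho_c$.
\end{abstract}

\noindent\textbf{Keywords:} Concordance, Correlation, Mean Square Error,
Triangle Inequality

\section{Introduction}

Wherever predictions or measurements are checked against a gold standard, their
agreement has to be summarised by a number. A model is often trained with one
such number and judged by another. It then matters how much the first says about
the second.

\subsection{Literature survey: The two metrics}

Let $G:=(g_i)_1^N$ be a real gold standard sequence, $P:=(p_i)_1^N$ a real
prediction, and $e_i:=p_i-g_i$ the errors. We write $\mu_G,\mu_P$ for the means,
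$\sigma_G^2,\sigma_P^2$ for the variances and $\sigma_{GP}$ for the covariance,
all with the divisor $N$. The mean square error and the concordance correlation
coefficient of \citet{lin} are
\begin{equation}\label{eq:def}
\MSE:=\frac1N\sum_{i=1}^N e_i^2,
\qquad\qquad
\rho_c:=\frac{2\sigma_{GP}}{\sigma_G^2+\sigma_P^2+(\mu_P-\mu_G)^2}.
\end{equation}
That $1-\rho_c$ is the $\MSE$ divided by the same denominator goes back to Lin.

\subsection{Literature survey: Optimisation of $\rho_c$}

\citet[Theorem~1]{ps} express the relationship as
$\rho_c=(1+\MSE/(2\sigma_{GP}))^{-1}$. Their main result (Theorems~2 and~3
there) gives the maximum and the minimum of $\rho_c$ for a given $G$ and a given
$\MSE$. For the maximum, they (i)~reduce the problem to optimising
$\sigma_{GP}$, (ii)~expand $\sigma_{GP}$ in the errors, (iii)~solve a Lagrange
system of $N+1$ equations and select a sign, and (iv)~substitute the solution
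back and simplify. An appendix repeats the optimisation for the minimum. The
review by \citet{vallejos} reports the result, and we know of no other published
proof. \citet{kim} treat a different problem, the maximisation of $\rho_c$ over
linear predictors with no constraint on the $\MSE$.

\subsection{Literature survey: Distances from the gold standard mean}

The index of agreement of \citet{willmott} measures both sequences from the one
reference value $\mu_G$. \citet[Section~3.2]{tp} regard $P$, $G$ and the
constant sequence $\mu_G$ as the vertices of a Euclidean triangle, and use the
triangle inequality to build a variant of Willmott's loss with values in
$[0,1]$. The triangle used below is theirs; we apply it to $\rho_c$.

\section{Contributions and organisation of the paper}

Our contribution is a shorter proof of the theorem of Pandit and Schuller, in
which a length is optimised in place of the covariance.
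Section~\ref{sec:map} writes $\rho_c$ in terms of that length, and recovers
their Theorem~1. Section~\ref{sec:range} proves their Theorems~2 and~3 together,
and Section~\ref{sec:rank} draws a consequence for the ranking of predictions.
Section~\ref{sec:concl} concludes. No result from the cited papers is used, and
the one inequality we need is proved in Appendix~\ref{app:tri}.

\section{Mapping between $\MSE$ and $\rho_c$ in terms of one length}
\label{sec:map}

We assume $\sigma_G>0$, and hence $N\ge2$. The original statements need this
too, as each divides by $\sigma_G^2$ or by $\sigma_{GP}$. Give $\mathbb R^N$ the
inner product $\ip AB:=\frac1N\sum_i a_ib_i$ and the norm
$\|A\|:=\sqrt{\ip AA}$. Standardise \emph{both} sequences by the mean and the
standard deviation of the gold standard:
\[
U:=\Big(\frac{g_i-\mu_G}{\sigma_G}\Big)_1^N,\qquad
V:=\Big(\frac{p_i-\mu_G}{\sigma_G}\Big)_1^N,\qquad
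x:=\frac{\sqrt{\MSE}}{\sigma_G}.
\]
Then $\|U\|=1$ and $\|V-U\|=x$.

\begin{theorem}\label{thm:map}
For every prediction,
\begin{equation}\label{eq:map}
\rho_c\;=\;\frac{2\ip UV}{1+\|V\|^2}\;=\;1-\frac{x^2}{1+\|V\|^2}.
\end{equation}
\end{theorem}

\begin{proof}
Since $U$ has mean zero, $\ip UV=\sigma_{GP}/\sigma_G^2$. Since a mean square is
the variance plus the squared mean,
$\|V\|^2=\big(\sigma_P^2+(\mu_P-\mu_G)^2\big)/\sigma_G^2$. The first equality is
therefore the definition of $\rho_c$. The second follows from
$x^2=\|V-U\|^2=1+\|V\|^2-2\ip UV$.
\end{proof}

If $\sigma_{GP}\ne0$, Equation~\eqref{eq:map} gives
$(1-\rho_c)/\rho_c=x^2/(2\ip UV)=\MSE/(2\sigma_{GP})$, which is the mapping
$\rho_c=(1+\MSE/(2\sigma_{GP}))^{-1}$. We do not need this form below.

\section{Why the $\MSE$ confines $\rho_c$ to an interval}

\subsection{$\rho_c$ optimisation, given the $\MSE$}\label{sec:range}

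The problem is the following.

\smallskip
\emph{With the gold standard and the $\MSE$ held fixed, which values can
$\rho_c$ take, and which errors produce the two extreme ones?}

\begin{theorem}[Pandit and Schuller]\label{thm:main}
Among all predictions with $\sqrt{\MSE}/\sigma_G=x$, the extremes of $\rho_c$
are
\begin{align*}
\rho_{c_{\max}}&=\frac{2(1+x)}{1+(1+x)^2},
&&\text{attained exactly when } e_i=x\,(g_i-\mu_G)\text{ for all }i,\\
\rho_{c_{\min}}&=\frac{2(1-x)}{1+(1-x)^2},
&&\text{attained exactly when } e_i=-x\,(g_i-\mu_G)\text{ for all }i.
\end{align*}
Every value in between is attained as well.
\end{theorem}

\begin{proof}
If $x=0$, then $P=G$ and $\rho_c=1$, as claimed. Otherwise $V$ ranges over the
sphere with centre $U$ and radius $x$ (Figure~\ref{fig:tri}), and by
Equation~\eqref{eq:map}, $\rho_c$ increases strictly with $\|V\|$. The triangle
inequality gives
\begin{equation}\label{eq:tri}
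|1-x|\;\le\;\|V\|\;\le\;1+x,
\end{equation}
with equality on the left exactly at $V=(1-x)U$, and on the right exactly at
$V=(1+x)U$. These two points have the stated errors, because
$(e_i)_1^N=\sigma_G(V-U)$. They give the stated values, because
Equation~\eqref{eq:map} reads $\rho_c=2t/(1+t^2)$ at $V=tU$. Finally, the sphere
is connected and $\rho_c$ is continuous on it, so no value in between is missed.
\end{proof}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.95]
\coordinate (O) at (0,0);
\coordinate (U) at (4.5,0);
\coordinate (V) at (5.5,1.732);
\coordinate (A) at (2.5,0);
\coordinate (B) at (6.5,0);
\draw[gray] (U) circle (2);
\draw[dashed] (U)--(B);
\draw[thick] (O)--(U)--node[right]{$x$}(V)
  --node[above,pos=0.65]{$\|V\|$}(O);
\foreach \p in {O,U,V,A,B} \fill (\p) circle (1.8pt);
\node[left] at (O) {$0$};
\node[below] at (U) {$U$};
\node[above right] at (V) {$V$};
\node[below left,align=right] at (A) {$(1-x)U$\\$\rho_{c_{\min}}$};
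\node[below right,align=left] at (B) {$(1+x)U$\\$\rho_{c_{\max}}$};
\end{tikzpicture}
\caption{The predictions with a given $\MSE$ form a sphere about the gold
standard $U$. The farther $V$ is from the origin, which represents the constant
prediction $\mu_G$, the higher is $\rho_c$. The drawing has $x<1$; the proof
holds for every $x$.}
\label{fig:tri}
\end{figure}

\begin{remark}
We make three observations on the proof.
\begin{itemize}
\item Step~(iii) of the original proof could be shortened by the
Cauchy--Schwarz inequality, to which \eqref{eq:tri} is equivalent. That would
leave the other three steps in place, and step~(i) relies on all feasible
covariances $c$ lying on one side of the pole of $c\mapsto 2c/(\MSE+2c)$.
Equation~\eqref{eq:map} replaces these steps. Its second form shows the
monotonicity, with a denominator that is at least~$1$, and its first form gives
the extreme values in their final shape. The covariance is never expanded in the
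errors.
\item The picture explains the shape of the two bounds. Both have the form
$2t/(1+t^2)$, because both optimal predictions rescale $G$ about its mean, by
$t=1\pm x$. As the sphere grows, its nearest point passes through the origin at
$x=1$, where $\rho_{c_{\min}}=0$. It reaches the mirror image $-U$ at $x=2$,
where $\rho_{c_{\min}}=-1$, and then overshoots it, so that $\rho_{c_{\min}}$
rises again towards~$0$.
\item With $\ip AB:=\mathbb E[AB]$, the same proof applies to square-integrable
random variables, the conditions on the errors now holding almost surely.
\end{itemize}
\end{remark}

\subsection{Ranking by $\rho_c$, given two values of the $\MSE$}
\label{sec:rank}

\citet{ps} conclude from their bounds that a lower $\MSE$ need not bring a
higher $\rho_c$. The bounds also tell us how much lower is enough.

\begin{corollary}
Fix $G$ and two positive numbers $\MSE_1$ and $\MSE_2$. Every prediction with
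mean square error $\MSE_1$ has a strictly higher $\rho_c$ than every prediction
with mean square error $\MSE_2$ if and only if
\[
\frac1{\sqrt{\MSE_1}}-\frac1{\sqrt{\MSE_2}}\;>\;\frac1{\sigma_G}.
\]
\end{corollary}

\begin{proof}
Let $x_j:=\sqrt{\MSE_j}/\sigma_G$, $a:=1-x_1$ and $b:=1+x_2$. By
Theorem~\ref{thm:main}, the ranking always holds if and only if
\[
0\;<\;\frac{2a}{1+a^2}-\frac{2b}{1+b^2}
\;=\;\frac{2(b-a)(ab-1)}{(1+a^2)(1+b^2)}.
\]
As $b>a$, this says $ab>1$, that is, $x_2-x_1>x_1x_2$. Now divide by
$\sigma_Gx_1x_2$.
\end{proof}

For an instance where the condition fails, take $G=(-1,1)$. The prediction
$\frac12G$ has $\MSE=\frac14$ and $\rho_c=\frac45$. The prediction $\frac74G$
has the worse $\MSE=\frac9{16}$, but the better $\rho_c=\frac{56}{65}$.

\section{Concluding remarks}\label{sec:concl}

The gold standard, its mean and the prediction form a triangle. One side is
$\sigma_G$, another is $\sqrt{\MSE}$, and once these two are fixed, $\rho_c$
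increases with the third. The theorem of Pandit and Schuller describes the two
positions in which the triangle collapses to a line. Their paper goes on to
discuss a prescribed $L_p$ norm of the errors for $p\ne2$, and a prescribed set
of error values. Those are separate problems, which we have not treated.

\appendix
\section{The triangle inequality and its equality cases}\label{app:tri}

We verify \eqref{eq:tri} directly. Let $\|U\|=1$, $W:=V-U$ and $\|W\|=x>0$. For
either choice of $s=\pm x$, we have $\|V\|^2=1+2\ip UW+s^2$, and so
\[
s\big((1+s)^2-\|V\|^2\big)\;=\;2s^2-2s\ip UW\;=\;\|W-sU\|^2\;\ge\;0.
\]
The choice $s=x$ gives $\|V\|\le1+x$, and the choice $s=-x$ gives
$\|V\|\ge|1-x|$. In each case, equality holds if and only if $W=sU$, that is,
$V=(1+s)U$.

\end{document}
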